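# Chernoff Bounds for Multistage Sampling and Aggregation: A Short Proof by Convex Comparison

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Usage data is often sampled, summed and sampled again before it is queried. Cohen, Duffield, Lund and Thorup modeled this process by a finite tree with fixed nonnegative weights at the leaves. Nodes add weights, and edges sample them without bias, using independent randomness and finite thresholds. They proved that the estimate at the root obeys Chernoff bounds on the scale of the largest threshold τ. Their proof carries a piecewise bound on exponential moments through the tree.

We give a shorter proof of the same theorem, with the same constants and for weights of any dimension. It rests on one observation: sampling moves a weight only within [0, τ], so it preserves a convex upper bound given by a random variable that avoids (0, τ). Hence each component of the estimate is dominated, in the convex order, by τ times a Poisson variable, and Markov's inequality gives both tails.

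**Keywords:** Threshold Sampling, Aggregation, Chernoff Bounds, Convex Order

## 1. INTRODUCTION

### 1.1 Motivation

A traffic measurement may be reduced several times on its way to a report. A router samples packets and adds the survivors into flow records. A collector samples those records, and a database adds them up again. Dividing each retained weight by its sampling probability keeps the final estimate unbiased, but a confidence interval also requires control of its tails.

Classical Chernoff bounds do not apply directly. The contributions of different packets are dependent, because whether a record survives depends on everything that was added into it. Nevertheless, Cohen, Duffield, Lund and Thorup [3, Theorem 1] proved that the usual bounds hold, whatever the number and arrangement of the stages. Our aim is to prove their theorem in a few lines, in a way that shows why the number of stages does not matter.

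### 1.2 Contribution and Outline

We compare the estimate at each node with a sum of independent variables, one for each leaf below it. These variables are chosen to avoid the interval (0, τ), where τ is the largest sampling threshold.

(i) Section 2 recalls generalized threshold sampling and isolates the one property of it that we use.

(ii) Section 3 defines sampling trees and states the Chernoff bounds of [3] (Theorem 1), followed by the comparison that implies them (Theorem 2).

(iii) Section 4 draws a further consequence. For fixed leaf weights and thresholds at most τ, a single stage of standard threshold sampling is the worst case for every nonnegative convex loss. Section 5 concludes.

(iv) Section 6 contains both proofs. Their only outside ingredients are the inequalities of Jensen and Markov and the generating function of the Poisson distribution.

### 1.3 Related Work

Threshold sampling is due to Duffield, Lund and Thorup [4]. Thorup [8] obtained confidence intervals for threshold and priority sampling of known weights from Chernoff bounds.

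The closest work is [3], which contains the only earlier proof of Theorem 1 known to us. That proof introduces a bounding function f(θ, x, δ, τ), affine in x below a second threshold δ and exponential above it. It shows that f is submultiplicative and tracks how δ and τ change under sampling. It then propagates products of such functions along the tree and bounds the final product by an exponential [3, Lemma 1 and Theorems 4 and 5].

Our proof also replaces a convex function by a chord. For the function e^{θx}, the result is exactly f(θ, x, τ, τ), so that device should be credited to [3]. The difference is in the induction hypothesis, which here covers all nonnegative convex functions at once. The chord is used on one edge and then disappears, because the comparison variable cannot detect it. We therefore need no submultiplicativity inequality, no second threshold, no bookkeeping along paths and no estimates on the exponential function.

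The chord argument for bounded independent summands goes back to Hoeffding [6]. Convex comparison of independent sums with binomial and Poisson laws is also classical; see [5, 2]. Closure of the convex order under independent sums is standard [7, Chapter 3], and we include its proof. Recently, Ahmadian, Cohen and Roghani [1, Lemma B.6] used the convex order to compare compound Poisson loads when small jumps are replaced by larger ones. What we add is the observation that such comparisons survive further sampling of the sum itself.

## 2. GENERALIZED THRESHOLD SAMPLING

### 2.1 Terminology

We use the model of [3]. A **weight** is a vector $\mathbf x=(x^{(1)},\dots,x^{(d)})\in[0,\infty)^d$, drawn from a set $\Omega$ of allowed values. A **probability function** is a map $p:[0,\infty)^d\to[0,1]$ that can vanish only at $\mathbf 0$. Given $\alpha$ uniform on $(0,1]$, the sampled weight is

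$$
S_p(\mathbf x)=\begin{cases}\mathbf x/p(\mathbf x),&\alpha\le p(\mathbf x),\\ \mathbf 0,&\text{otherwise.}\end{cases}\tag{1}
$$

The **generalized thresholds** of $p$ are

$$
\tau_p^{(i)}=\sup\{x^{(i)}/p(\mathbf x):\ \mathbf x\in\Omega,\ 0<p(\mathbf x)<1\},\tag{2}
$$

with $\sup\emptyset=0$. They are assumed finite. **Standard threshold sampling** is the case $d=1$, $p(x)=\min\{1,x/z\}$, whose threshold on $\Omega=[0,\infty)$ is $z$.

### 2.2 Sampling Acts Only Below the Threshold

Fix $\mathbf x\in\Omega$ and a component $i$. By (1), $\mathsf E[S_p(\mathbf x)]=\mathbf x$. Moreover,

$$
\text{either } S_p(\mathbf x)=\mathbf x \text{ surely, or both } x^{(i)} \text{ and } S_p(\mathbf x)^{(i)} \text{ surely lie in } [0,\tau_p^{(i)}].\tag{3}
$$

The first alternative holds if $p(\mathbf x)$ is $0$ or $1$. Otherwise $0\le x^{(i)}\le x^{(i)}/p(\mathbf x)\le\tau_p^{(i)}$, which gives the second. Note that $p$ may depend on all components of $\mathbf x$.

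## 3. ANALYSIS OF MULTISTAGE SAMPLING AND AGGREGATION

### 3.1 Sampling Trees

Take a finite tree with root $0$ and leaf set $R$. Let $c(k)$ be the set of children of node $k$. Let $R_k$ be the set of leaves in the subtree at $k$, so that $R_k=\{k\}$ for a leaf.

Each leaf $\ell$ has a fixed weight $\mathbf X_\ell$. The edge from a node $j$ to its parent has a probability function $p_j$ and a uniform variable $\alpha_j$, and the $\alpha_j$ are independent. At an internal node,

$$
\mathbf X_k=\sum_{j\in c(k)}S_{p_j}(\mathbf X_j).\tag{4}
$$

The allowed set for $p_j$ may depend on $j$. It must contain the possible values of $\mathbf X_j$.

The root weight $\mathbf X_0$ is an unbiased estimator of $\bar{\mathbf X}_0=\sum_{\ell\in R}\mathbf X_\ell$. The overall thresholds are

$$
\bar\tau_0^{(i)}=\max_{j\ne0}\tau_{p_j}^{(i)}.
$$

If $\bar\tau_0^{(i)}=0$, then by (3) no edge alters component $i$, and its estimate is exact. We therefore assume $\bar\tau_0^{(i)}>0$. Results for the root apply to any other node by passing to its subtree.

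### 3.2 Estimation Error Bounds

Put $K(s)=e^s/(1+s)^{1+s}$ for $s>-1$, and $K(-1)=1/e$ by continuity.

**THEOREM 1** (Cohen, Duffield, Lund and Thorup [3]). *In every sampling tree, for each component $i$,*

$$
\Pr\big[X_0^{(i)}\ge(1+\sigma)\bar X_0^{(i)}\big]\le K(\sigma)^{\bar X_0^{(i)}/\bar\tau_0^{(i)}},\qquad \sigma>0,\tag{5}
$$

$$
\Pr\big[X_0^{(i)}\le(1-\sigma)\bar X_0^{(i)}\big]\le K(-\sigma)^{\bar X_0^{(i)}/\bar\tau_0^{(i)}},\qquad 0<\sigma\le1.\tag{6}
$$

The range in (6) loses nothing. For $\sigma>1$, $K(-\sigma)$ is undefined, and the event is empty whenever $\bar X_0^{(i)}>0$.

For nonnegative random variables, write $U\preceq W$ if $\mathsf E[g(U)]\le\mathsf E[g(W)]$ for every convex $g:[0,\infty)\to[0,\infty)$, allowing infinite expectations. For variables with equal finite means, this is the usual convex order. We derive Theorem 1 from the following comparison.

**THEOREM 2.** *Fix a sampling tree, a component $i$ and a number $\tau\ge\bar\tau_0^{(i)}$. Let $Z_\ell$, $\ell\in R$, be independent random variables with values in $\{0\}\cup[\tau,\infty)$ and means $\mathsf E[Z_\ell]=X_\ell^{(i)}$. Then*

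$$
X_0^{(i)}\preceq\sum_{\ell\in R}Z_\ell .
$$

Both theorems are proved in Section 6.

## 4. APPLICATIONS

### 4.1 A Single Stage Is the Worst Case

Let $Z_\ell$ be a standard threshold sample of $X_\ell^{(i)}$ at threshold $\tau$. It equals $\max\{X_\ell^{(i)},\tau\}$ with probability $\min\{1,X_\ell^{(i)}/\tau\}$, and $0$ otherwise, so Theorem 2 applies. Among all trees with these leaf weights and thresholds at most $\tau$, one stage of standard threshold sampling thus maximizes the expectation of every nonnegative convex loss. For the loss $(x-\bar X_0^{(i)})^2$, this gives the sharp bound

$$
\mathsf{Var}\,X_0^{(i)}\le\sum_{\ell\in R}X_\ell^{(i)}\max\{0,\ \tau-X_\ell^{(i)}\}.
$$

### 4.2 Sampled Records of Sampled Packets

Consider the example of [3, Section 4.1]. Packets of at most $M$ bytes are sampled independently with probability $1/N$ and added into flow records. The records are then sampled at threshold $z$ and added. The thresholds of the two stages are at most $NM$ and $z$, so we may take $\tau=\max\{NM,z\}$. For every nonnegative convex loss, the resulting byte estimate is at least as accurate as one obtained by threshold sampling the original packets at $\tau$.

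## 5. CONCLUSIONS

The number of stages does not enter the Chernoff bounds of [3] because a comparison variable that avoids $(0,\tau)$ already accounts for all later sampling at thresholds up to $\tau$. Sums of such variables avoid the same interval, so the comparison passes through the whole tree.

Like the original proof, ours uses independent randomness on distinct edges. We make no claim about schemes that couple those decisions, such as priority sampling.

## 6. MULTISTAGE SAMPLING BOUNDS: PROOFS

Fix the component $i$. Write $X_k$ for component $i$ of $\mathbf X_k$, $Y_k$ for that of $S_{p_k}(\mathbf X_k)$, and $\bar X_0$ for that of $\bar{\mathbf X}_0$.

### 6.1 The Convex Comparison

**PROOF OF THEOREM 2.** Take the $Z_\ell$ independent of all the sampling, and set $Z_k=\sum_{\ell\in R_k}Z_\ell$. Since $\{0\}\cup[\tau,\infty)$ is closed under addition, every $Z_k$ takes values in this set. We prove $X_k\preceq Z_k$ by induction from the leaves.

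*Leaves.* Here $X_k$ is the constant $\mathsf E[Z_k]$, so the claim is Jensen's inequality.

*Sampling.* We show that $X_j\preceq Z_j$ implies $Y_j\preceq Z_j$. Given a convex $g\ge0$, let $L$ be the affine function that agrees with $g$ at $0$ and $\tau$, and put $\tilde g=\max\{g,L\}$. Then $\tilde g$ is convex. By convexity of $g$, it equals $L$ on $[0,\tau]$ and equals $g$ on $\{0\}\cup[\tau,\infty)$.

Condition on the vector $\mathbf X_j$, which is independent of $\alpha_j$. Then $Y_j$ has mean $X_j$. By (3), either $Y_j=X_j$, or both lie in $[0,\tau]$, where $\tilde g$ is affine. In either case $\tilde g(Y_j)$ has conditional mean $\tilde g(X_j)$. Therefore

$$
\mathsf E[g(Y_j)]\ \le\ \mathsf E[\tilde g(Y_j)]\ =\ \mathsf E[\tilde g(X_j)]\ \le\ \mathsf E[\tilde g(Z_j)]\ =\ \mathsf E[g(Z_j)].
$$

The second inequality is the hypothesis $X_j\preceq Z_j$. The last equality holds because $Z_j$ avoids $(0,\tau)$.

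*Aggregation.* If $U\preceq W$ and $A\ge0$ is independent of both, then $U+A\preceq W+A$: condition on $A=a$ and use the convex function $g(\cdot+a)$. The variables $Y_j$ and $Z_j$, $j\in c(k)$, are mutually independent, since distinct children have disjoint subtrees. We may therefore replace each $Y_j$ by $Z_j$ in turn, obtaining

$$
X_k=\sum_{j\in c(k)}Y_j\ \preceq\ \sum_{j\in c(k)}Z_j=Z_k.\qquad\square
$$

### 6.2 The Tail Bounds

**PROOF OF THEOREM 1.** Let $\tau=\bar\tau_0^{(i)}$ and $\mu=\bar X_0/\tau$. In Theorem 2, take $Z_\ell$ to be $\tau$ times a Poisson variable of mean $X_\ell/\tau$. Then $X_0\preceq\tau\Pi$, where $\Pi$ is Poisson with mean $\mu$.

For $s>-1$, the function $g(x)=(1+s)^{x/\tau}$ is positive and convex, so

$$
\mathsf E[g(X_0)]\le\mathsf E[(1+s)^\Pi]=e^{s\mu}.
$$

By Markov's inequality,

$$
\Pr\big[g(X_0)\ge g((1+s)\bar X_0)\big]\ \le\ \frac{e^{s\mu}}{(1+s)^{(1+s)\mu}}\ =\ K(s)^\mu .
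$$

For $s=\sigma>0$, the function $g$ is increasing, and this is (5). For $s=-\sigma\in(-1,0)$, it is decreasing, and this is (6). Finally, $\Pr[X_0\le0]\le K(-\sigma)^\mu$ for every $\sigma\in(0,1)$, and letting $\sigma\uparrow1$ gives (6) at $\sigma=1$. $\square$
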